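# Topological Invariants Preserved by Fair Local Voting in Image Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Topological voting fuses $n$ segmentation masks by electing one of them, so it preserves every topological invariant on which the masks agree. Its local version decides each pixel from a window of radius $s$. We determine how much of this guarantee any local rule can keep on images of side $N$ in dimension $d\ge2$, provided that the rule respects unanimity and is fair (the identity of a lone dissenter does not matter). For fixed $n\ge2$, an invariant can be preserved with $s=o(N)$ if and only if, apart from a choice for the empty mask, it records the position of the Euler number in a finite partition of the integers into residue classes with moduli coprime to $n$. A bounded radius then suffices. Any invariant that separates two nonempty masks of equal Euler number needs a radius of order $N$. Without fairness, a rule that preserves the Euler number with $N\ge102(s+1)$ always copies the Euler number of one fixed segmentor.

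## 1. Introduction

When several masks of the same object are fused, one would like to keep the structure on which they all agree. If every segmentor sees one connected vessel tree, the result should be one connected tree too. Pixel-wise majority voting gives no such guarantee.

Nguyen and Le [1] proposed a family of rules that take the structure of the masks into account. Their *topological voting* elects the mask with the least total Jaccard distance to the others. Their *local topological voting* holds this election in a window of radius $s$ around each pixel. The first rule keeps any topology that the masks share, but its output is never better than the best input. The second can combine the good parts of different masks. Their evidence for the local rule is experimental, and they ask for theoretical guarantees. We ask which topological guarantees are possible for this rule, or for any improvement of it that still uses small windows.

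We answer this question for all fair rules, a class that contains the rules just mentioned when $n\ge3$. Windows of radius $o(N)$ can preserve the Euler number modulo $m$ when $m$ is coprime to $n$, certain coarsenings of these residues, and emptiness. They can preserve no other invariant, not even the Euler number itself.

Topology-preserving fusion has been studied algorithmically [2], and [3] is a recent comparison of fusion methods. In social choice, the impossibility theorems of [4,5] treat rules that decide each issue separately, which here means $s=0$. Parity rules already appear as an exception in [4]. Dietrich [6] lets an issue depend on other relevant issues, but does not treat topological invariants. Our coprimality condition is a discrete relative of Eckmann's divisibility condition for continuous means [7].

The closest earlier result is due to Minsky and Papert [8]: in the plane, the topological predicates recognized by diameter-limited perceptrons depend only on the Euler number. We borrow their idea of deforming a figure and making well-separated changes, including trading a hole against a component. We also use the cut-and-paste viewpoint of [9]. Their theorem concerns a thresholded sum of local tests, and the topology of a fused mask is not such a sum. The answers differ as well: a perceptron can test whether the Euler number is positive, but no fair rule of radius $o(N)$ preserves that invariant. We know of no earlier classification for voting with windows, even in the plane.

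Section 2 fixes the definitions. Section 3 proves the linear lower bound, and Section 4 constructs rules for the residues. Section 5 gives the classification and the optimal order of the radius for anonymous voting on residues. Section 6 treats unfair rules, and Section 7 concludes.

## 2. Masks, Invariants and Voting Rules

### 2.1. Masks and Their Topology

Fix $d\ge2$. A *mask* is a finite subset of $\mathbb Z^d$, and distances are measured in the maximum norm. The *body* of a mask $S$ is $S+[-\frac23,\frac23]^d$. Thus the cubes of two pixels meet exactly when the pixels are at distance at most 1. In the plane, this is the usual 8-adjacency.

Two masks have the same *type* if a homeomorphism of $\mathbb R^d$, equal to the identity outside a bounded set, maps one body onto the other. An *invariant* $I$ is any function of the type. Examples are the Betti numbers, the nesting pattern of a planar mask, and the knot type of a closed tube.

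Write $[S]$ for the type of $S$, and $g$ for the type of one pixel. Types are added by placing bodies inside disjoint cubes. Such bodies can be shrunk, moved and deformed independently, so addition is well defined, associative and commutative.

**Lemma 1.**

1. If $\pi_1,\dots,\pi_d:\mathbb Z\to\mathbb Z$ are nondecreasing surjections, the *stretched* mask $(\pi_1\times\dots\times\pi_d)^{-1}(S)$ has type $[S]$.
2. A nonempty mask of diameter at most 1 has type $g$.
3. If $p\in S$ has maximal first coordinate, adding the pixel $p+(1,0,\dots,0)$ does not change the type.

**Proof.** 1. Treat one coordinate at a time. Use an increasing piecewise linear map sending $k-\frac23$ to $\min\pi_j^{-1}(k)-\frac23$ and $k+\frac23$ to $\max\pi_j^{-1}(k)+\frac23$, for the finitely many relevant $k$. Take it to be the identity outside a bounded interval, and interpolate linearly with the identity where the other coordinates are large.

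2. The cubes have a common interior point. About this point, both their union and a single cube are star-shaped with continuous positive radial functions. A radial homeomorphism maps one to the other.

3. The added part lies on the rays from $p$ through the right face of its cube. On these rays both bodies are initial segments. Their lengths vary continuously and agree on rays through the boundary of the face. Use a radial homeomorphism that moves only these rays. □

### 2.2. The Euler Number

Let $\chi(S)$ be the Euler characteristic of the body. By inclusion–exclusion, $\chi(S)=\sum_\sigma(-1)^{|\sigma|-1}$, where $\sigma$ runs over the nonempty subsets of $S$ of diameter at most 1. Let $e_p(S)$ be the contribution of the sets $\sigma$ whose coordinatewise minimum is $p$. Then $\chi(S)=\sum_pe_p(S)$, and Möbius inversion gives

$$e_p(S)=\sum_{u\in\{0,1\}^d}(-1)^{u_1+\dots+u_d}\,\mathbf 1\big[p+v\in S\text{ for some }v\in\{0,1\}^d,\ v\ge u\big].\tag{1}$$

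In particular, $e_p(S)$ depends only on $S\cap(p+\{0,1\}^d)$. We need two facts about a cube of $L^d$ pixels.

**(E1)** Every mask in the cube has $|\chi|\le(2L)^d$.

**(E2)** If $L\ge5$, every integer $t$ with $|t|\le R(L):=\lfloor\frac12(L/3)^d\rfloor$ is the Euler number of a nonempty mask in the cube.

The first follows from (1). For the second, put $r=\lfloor(L-1)/2\rfloor\ge\max(2,L/3)$. Isolated pixels give the values $1,\dots,r^d$. Alternatively, take $r^{d-2}$ separated planar squares of side $2r+1$, each with room for $r^2$ one-pixel holes. These give every value from $r^{d-2}$ down to $r^{d-2}-r^d\le-r^d/2$.

### 2.3. Local and Fair Voting

The image is $\Omega_N=\{1,\dots,N\}^d$. An *ensemble* is a list $\mathbf S=(S_1,\dots,S_n)$ of masks in $\Omega_N$, with $n\ge2$. A *rule* $F$ maps ensembles to masks in $\Omega_N$ and respects unanimity: $F(S,\dots,S)=S$. It *preserves* $I$ if

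$$I(S_1)=\dots=I(S_n)\quad\Longrightarrow\quad I(F(\mathbf S))=I(S_1).$$

The rule has *radius* $s$ if its decision at each pixel $p$ depends only on the traces of the masks on the window $p+[-s,s]^d$. Different pixels may use different functions of these traces. If all pixels use the same function, up to translation, the rule is *sliding*.

A rule is *anonymous* if permuting the masks never changes its output. It is *fair* if, for all masks $A,B$,

$$F(A,B,\dots,B)=F(B,A,B,\dots,B)=\dots=F(B,\dots,B,A).\tag{2}$$

In universal algebra this condition is called weak near-unanimity [10]. Anonymous rules are fair. So are rules that *overrule a lone dissenter*, meaning that all outputs in (2) equal $B$.

For $n\ge3$, majority voting and local topological voting overrule a lone dissenter, however ties are broken. Indeed, if the two traces are at Jaccard distance $\delta>0$, the dissenter has total distance $(n-1)\delta$ and everyone else has $\delta$.

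Let $\rho_n(I,N)$ be the least radius of a fair rule on $\Omega_N$ that preserves $I$. Global topological voting, with ties broken by a fixed order on masks, is anonymous and preserves every invariant. Hence $\rho_n(I,N)\le N-1$.

We often use the following *splitting property*. A rule of radius $s$ marks only pixels within distance $s$ of an input pixel. If two ensembles lie in regions at distance at least $2s+2$, the output on their maskwise union is the union of their outputs. These two outputs are at distance at least 2, so their Euler numbers add, and so do their numbers of components.

## 3. Invariants Not Determined by the Euler Number

**Theorem 1.** Suppose that $I$ takes different values on two nonempty masks with the same Euler number.

1. There is $c=c(I,n)>0$ such that $\rho_n(I,N)\ge cN-1$ for all $N$.
2. Let $\eta>0$. The same bound, with $c$ depending also on $\eta$, holds for fair rules that need only preserve $I$ on ensembles with pairwise Jaccard scores at least $1-\eta$.
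3. For anonymous rules, the constant in statement 1 can be chosen independently of $n$.

The theorem applies, for example, to the number of components, to the number of holes in the plane, and to knottedness in dimension three.

### 3.1. Ensembles That No Window Can Tell Apart

Call two types $a,b$ *exchangeable* if there are a mask $S$ and finite sets $U_1,\dots,U_n,V_1,\dots,V_n$ such that:

- any two of these $2n$ sets are at distance at least 2;
- some pixel of $S$ belongs to none of them;
- every $A_i=S\triangle U_i\triangle V_i$ has type $a$, and every $B_i=S\triangle U_i\triangle V_{i+1}$ has type $b$.

Here $\triangle$ is the symmetric difference, and indices are read modulo $n$.

**Lemma 2.** Let $a,b$ be exchangeable and $\eta>0$. There is $C$ such that, whenever $N\ge C(s+1)$, the image contains an ensemble $\mathbf A$ of masks of type $a$ and an ensemble $\mathbf B$ of masks of type $b$ with the following properties. All pairwise Jaccard scores are at least $1-\eta$. On each window of radius $s$, the two lists of traces agree up to order. Every fair rule of radius $s$ has $F(\mathbf A)=F(\mathbf B)$.

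**Proof.** Let the configuration lie in a cube of side $L$, and let $p\in S$ lie in none of the $2n$ sets. Stretch every coordinate slice to thickness $2s+1$, except the slices through $p$, which get thickness $\Lambda(2s+1)$. Types are unchanged by Lemma 1.

The result fits in a cube of side $(\Lambda+L)(2s+1)$, and all masks contain a common cube of side $\Lambda(2s+1)$. Their Jaccard scores are at least $(\Lambda/(\Lambda+L))^d$, which exceeds $1-\eta$ for a large integer $\Lambda$.

A window now meets at most one of the $2n$ sets. If it meets no $V_j$, the two lists of traces are identical. If it meets $V_j$, both lists consist of one trace of $S\triangle V_j$ and $n-1$ traces of $S$. Applying (2) to these traces shows that the decisions at its centre agree. □

### 3.2. Two Exchanges

Given a mask $S$, a coordinate and an integer $t$, let $S^-$, $S^0$ and $S^+$ be the parts of $S$ where that coordinate is $\le t$, $=t$ and $\ge t$.

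**Lemma 3.** The following pairs are exchangeable.

1. The types $x+z$ and $x^\circ+g+z$. Here $x$ is any nonempty type, $z$ is any type, and $x^\circ$ is a suitable nonempty type chosen for $x$, independently of $z$ and $n$.
2. The types $[S]+(n-1)[S^0]+z$ and $[S^-]+[S^+]+(n-2)[S^0]+z$, for any nonempty type $z$.

**Proof.** In both cases, $z$ is supplied by a distant mask that is never changed.

1. Choose a mask $X$ of type $x$ that contains the origin and has no pixel with positive first coordinate. In the first two coordinates, add:

- the spine $\{1,\dots,4n\}\times\{0\}$;
- the bars $\{4i-2,4i-1,4i\}\times\{2\}$, for $1\le i\le n$;
- the left legs $U_i=\{(4i-2,1)\}$.

This is the base mask. The right legs $V_i=\{(4i,1)\}$ are absent from it.

In $A_i$, every bar stands on exactly one leg. In $B_i$, one bar is detached and another stands on two legs. All the bodies coincide where the first coordinate is at most 1. On the other side of this hyperplane, each body is a planar polygonal set times $[-\frac23,\frac23]^{d-2}$. For $A_i$, the planar set is a disc meeting the boundary line in a fixed segment. For $B_i$, it is an annulus meeting the line in that segment, together with a disc lying outside the annulus and its hole.

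By the Schoenflies theorem and the Alexander trick, two planar sets of the same kind are related by a compactly supported isotopy of the half-plane that fixes the line. Run this isotopy fully over $[-\frac23,\frac23]^{d-2}$ and taper it off in those coordinates. This shows that each $A_i$ has the type of $X\cup\{(1,0,\dots,0)\}$, which is $x$ by Lemma 1. It also shows that all $B_i$ have one type, independent of $n$. Moving the detached disc far to the right writes this type as $x^\circ+g$.

2. Take $n$ distant copies of $S^0$ as the base mask. At the $i$th copy, let $U_i$ and $V_i$ be the corresponding copies of $S^-\setminus S^0$ and $S^+\setminus S^0$. □

**Lemma 4.** Two nonempty types with the same Euler number are joined by a finite chain of the exchanges in Lemma 3.

**Proof.** Let $M$ be the set of nonempty types modulo such chains. The exchanges are compatible with addition, so $M$ is a commutative semigroup.

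The first exchange gives $M=g+M$. Thus $g=g+\varepsilon$ and $\varepsilon=g+g'$ for some $\varepsilon,g'\in M$. Since every element has $g$ as a summand, $\varepsilon$ is an identity element of $M$, and $g$ has the inverse $g'$. Hence $tg$ is defined for every integer $t$.

Let $\varphi(S)$ be the class of $[S]$ in $M$, with $\varphi(\emptyset)=\varepsilon$. We prove that

$$\varphi(S)=\chi(S)\,g\tag{3}$$

by induction on the sum of the side lengths of the bounding box of $S$. For the empty mask this holds by definition. For masks of diameter at most 1 it follows from Lemma 1.

Otherwise, choose a coordinate and an integer $t$ strictly between its extreme values on $S$. The second exchange gives

$$\varphi(S)+(n-1)\varphi(S^0)=\varphi(S^-)+\varphi(S^+)+(n-2)\varphi(S^0).$$

The induction hypothesis applies to $S^-$, $S^0$ and $S^+$. In particular $\varphi(S^0)$ is invertible, so $\varphi(S)=(\chi(S^-)+\chi(S^+)-\chi(S^0))g$. The bodies of $S^-$ and $S^+$ have the body of $S$ as their union and the body of $S^0$ as their intersection. The coefficient is therefore $\chi(S)$. □

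**Proof of Theorem 1.** By Lemma 4, some pair $a,b$ from Lemma 3 has $I(a)\ne I(b)$. If $N\ge C(s+1)$, a fair rule gives the same output on the two ensembles of Lemma 2, and so fails on one of them. This proves statements 1 and 2.

For statement 3, choose the pair for $n=3$. It is also exchangeable for $n=2$. Indeed, the first pair of Lemma 3 does not depend on $n$, and in the second we can absorb one $[S^0]$ into $z$. Every $n\ge2$ is a sum of twos and threes. Concatenating the corresponding ensembles gives lists of length $n$ whose traces agree up to order on every window. Anonymous rules cannot distinguish them, and the required image size does not depend on $n$. □

**Corollary 1.** Let $n\ge3$, and let $I$ be any nonconstant invariant. A rule that overrules a lone dissenter and preserves $I$ has radius at least $cN-1$, with $c=c(I,n)>0$. This applies to local topological voting.

**Proof.** By Theorem 1, we may assume that $I$ is a function of $\chi$ on nonempty masks. Since $I$ is not constant, there is a mask $T$, possibly empty, with $I([T]+g)\ne I([T])$. Give each segmentor $T$ and one extra pixel, with all these pieces at mutual distance at least $2s+2$ along the first axis. This fits in an image of side $C(s+1)$. By splitting, the output is $T$. □

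## 4. Voting on the Euler Number Modulo $m$

Some fair local rules do preserve nontrivial invariants.

**Proposition 1.** Let $m$ be coprime to $n$. Put $\ell=\lceil5m^{1/d}\rceil$ and $b=\ell+3$. For every $N\ge b$, there is an anonymous rule of radius at most $2b\le18m^{1/d}$ such that

$$n\,\chi(F(\mathbf S))\equiv\sum_{i=1}^n\chi(S_i)\pmod m\tag{4}$$

for all ensembles. Its output is empty only when all inputs are empty.

**Proof.** Cut each axis into intervals with lengths in $[b,2b)$. This divides the image into blocks. For a block $Q$, put $Q^+=Q+\{0,1\}^d$ and $E_Q(S)=\sum_{p\in Q}e_p(S)$. Then $E_Q(S)$ depends only on $S\cap Q^+$, and $\chi=\sum_QE_Q$.

Fix a cube $K_Q\subset Q$ of side $\ell+2$ that avoids the lowest slice of $Q$ in every coordinate. It is disjoint from $P^+$ for every other block $P$. The rule has three steps.

(i) Start with the strict majority mask.

(ii) Call $Q$ *contested* if the inputs do not all agree on $Q^+$. Erase $K_Q$ in every contested block.

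(iii) In the central cube of side $\ell$ of each erased $K_Q$, draw a nonempty mask $T_Q$ so that the resulting output $F$ satisfies

$$nE_Q(F)\equiv\sum_iE_Q(S_i)\pmod m.\tag{5}$$

The mask $T_Q$ is at distance at least 2 from all other marked pixels. Drawing it therefore adds $\chi(T_Q)$ to $E_Q$ and affects no other block. Since $n$ is invertible modulo $m$, condition (5) prescribes one residue for $\chi(T_Q)$. As $R(\ell)\ge m$, every residue is available by (E2), and we fix one pattern for each.

In an uncontested block, the output agrees with all inputs on $Q^+$, so (5) holds there too. Summing over the blocks gives (4).

The output on $Q$ depends only on the multiset of traces on $Q^+$, which gives anonymity and the radius. If all inputs are equal, they are returned unchanged. Otherwise some block is contested and the output is nonempty. □

This rule inserts artificial islands and holes. Its purpose is to show that the obstruction in the next section is exact.

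## 5. Classification of the Preserved Invariants

Call $I$ *$n$-admissible* if there is a partition of $\mathbb Z$ into finitely many residue classes $a_j+m_j\mathbb Z$, with every $m_j$ coprime to $n$, such that:

- two nonempty masks have the same value of $I$ exactly when their Euler numbers lie in the same class;
- $I(\emptyset)$ is either the value on nonempty masks with $\chi=0$, or a value taken by no nonempty mask.

For example, the classes $1+2\mathbb Z$, $4\mathbb Z$ and $2+4\mathbb Z$ define an admissible invariant when $n$ is odd.

**Theorem 2.** Fix $n,d\ge2$.

1. For every invariant $I$, the following are equivalent: (a) $\rho_n(I,N)=o(N)$; (b) $\rho_n(I,N)$ is bounded; (c) $I$ is $n$-admissible.
2. If $m$ is coprime to $n$ and $N$ is large in terms of $n,m,d$, the least radius of an anonymous rule preserving $\chi\bmod m$ lies between $\frac17m^{1/d}-\frac12$ and $18m^{1/d}$.
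3. If $I$ is preserved for all large $N$ by anonymous sliding rules of radius $o(N)$, then $I$ is constant on nonempty masks.

### 5.1. The Congruence Is Forced

Suppose that $I(S)=\iota(\chi(S))$ for nonempty $S$, and that a fair rule $F$ of radius $s$ preserves $I$. Put $L=\lfloor N/(2n+5)\rfloor$ and assume $L\ge\max(5,2s+3)$. Place cubes $Q_0,\dots,Q_n,Q_*$ of side $L$ in a row, leaving at least $L$ pixels between them and to the border of the image. The splitting property applies to these cubes.

Write $D(A)=F(A,\emptyset,\dots,\emptyset)$. By fairness, the position of $A$ in the list does not matter.

Let $A_0,\dots,A_n$ be translates of one mask $A$, with $A_i\subset Q_i$. Omit $A_j$ and give the others to the segmentors, one each. Add to every input the same nonempty mask in $Q_*$ with Euler number $t$. Preservation of $I$ and (E2) give

$$\iota\big(t+\chi(A)\big)=\iota\Big(t+\sum_{i\ne j}\chi(D(A_i))\Big),\qquad |t|\le R(L),\quad 0\le j\le n.\tag{6}$$

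**Lemma 5.** Suppose in addition that $\iota$ is periodic with least period $m\le R(L)$. Then $m$ is coprime to $n$, and (4) holds for every ensemble contained in $Q_0\cup\dots\cup Q_n$.

**Proof.** If $\iota(t+q)=\iota(t)$ for $m$ consecutive values of $t$, then this holds for all $t$, and $m$ divides $q$. So (6) gives $\sum_{i\ne j}\chi(D(A_i))\equiv\chi(A)$ for every $j$. All the numbers $\chi(D(A_i))$ are therefore congruent, and $n\chi(D(A_i))\equiv\chi(A)$. Taking $A$ to be one pixel shows that $n$ has an inverse $k$ modulo $m$. Thus $\chi(D(A_i))\equiv k\chi(A)$.

By splitting, it suffices to prove (4) for an ensemble $\mathbf S$ in one cube $Q_j$. Assign the other $n$ numbered cubes to the segmentors. In its own cube, give segmentor $i$ an extra mask with Euler number congruent to $-\chi(S_i)$. Add a common nonempty mask in $Q_*$ with Euler number $t$, where $0\le t<m$.

All inputs now have Euler number congruent to $t$. The output has Euler number congruent to $t+q$, where $q=\chi(F(\mathbf S))-k\sum_i\chi(S_i)$. Hence $\iota(t+q)=\iota(t)$ for these $t$, and $m$ divides $q$. □

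### 5.2. Proof of Theorem 2

**Statement 1.** Assume (c), and apply Proposition 1 with $m$ equal to the least common multiple of the $m_j$. If all inputs have $\chi\equiv a_j\pmod{m_j}$, so does the output, by (4). The output is empty exactly when all inputs are. Hence $I$ is preserved. For $N<b$, use global topological voting. This proves (b), which implies (a).

Now assume (a), and take any fair rules $F_N$ of radii $s_N=o(N)$ that preserve $I$. By Theorem 1, we have $I=\iota\circ\chi$ on nonempty masks. We prove (c) in three steps.

*Step 1: $\iota$ is periodic.* For large $N$, apply (6) with $A$ equal to one pixel. Put $k_i=\chi(D(A_i))$ and $q_j=\sum_{i\ne j}k_i-1$. If all $q_j$ were zero, all $k_i$ would be equal and $nk_0=1$, which is impossible. Let $p_N$ be the absolute value of a nonzero $q_j$. By (E1),

$$0<p_N\le n(4s_N+2)^d+1=o(N^d).$$

By (6), the restriction of $\iota$ to $J_N=[-r_N,r_N]$ has period $p_N$, where $r_N=R(L)-1$. The sequence $r_N$ is nondecreasing and of order $N^d$.

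Choose $N_0$ so that $p_N,p_{N+1}\le r_N/2$ for all $N\ge N_0$, and put $p=p_{N_0}$. We show by induction that $p$ is a period on every $J_N$ with $N\ge N_0$. Given $t,t+p\in J_{N+1}$, choose $t'\in[0,p_{N+1})$ congruent to $t$ modulo $p_{N+1}$. Both $t'$ and $t'+p$ lie in $J_N$, so

$$\iota(t)=\iota(t')=\iota(t'+p)=\iota(t+p).$$

Thus $\iota$ is periodic. Let $m$ be its least period. Fix $N$ large enough for Lemma 5, and let $k$ be the inverse of $n$ modulo $m$.

*Step 2: every level set of $\iota$ is a residue class.* Let $Z\subset\mathbb Z/m$ be a level set, and let $z_1,\dots,z_n\in Z$. Give segmentor $i$ a mask in $Q_i$ with $\chi\equiv z_i$. Add a common nonempty mask in $Q_*$ with $\chi=0$. The output is nonempty, so Lemma 5 gives $k\sum_iz_i\in Z$.

Fix $a\in Z$ and put $H=Z-a$. Then $H$ contains 0 and is closed under the same operation. In particular $kH\subset H$, and so $kH=H$ because $H$ is finite. For $x,y\in H$, we have $k(x+y)\in H=kH$, which gives $x+y\in H$. Therefore $H$ is a subgroup, and $Z$ is a residue class whose modulus divides $m$.

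*Step 3: the empty mask.* Suppose that $I(\emptyset)$ is the value of $\iota$ on $Z=a+H$. We must show that $0\in Z$. Choose nonempty masks $A_i\subset Q_i$ with $\chi(A_i)\equiv a$. The ensembles

$$(A_1,\emptyset,\dots,\emptyset)\quad\text{and}\quad(A_1,\dots,A_{n-1},\emptyset)$$

have outputs with Euler numbers congruent to $ka$ and $a-ka$. If $D(A_1)$ is empty, then $ka\equiv0$, and so $a\equiv0$. Otherwise both outputs are nonempty, and both $ka$ and $a-ka$ lie in $a+H$. Adding them gives $a\in2a+H$, so again $0\in Z$. This proves (c).

**Statement 2.** The upper bound is Proposition 1. For the lower bound, it suffices to show that $(4s+2)^d\ge m/3$. Suppose not. Then $s<m$, so Lemma 5 applies when $N$ is large.

Fix a pixel of $Q_0$. Let $c_j$ be the Euler number of the output when $j$ segmentors mark only this pixel and the others mark nothing. Then $c_j\equiv jk\pmod m$, and $|c_j|<m/3$ by (E1). Hence $c_{j+1}-c_j-c_1$ is a multiple of $m$ of absolute value less than $m$, and so is zero. This gives $nc_1=c_n=1$, a contradiction.

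**Statement 3.** The proof of statement 1 applies to the given rules. So $\iota$ has a least period $m$, and (4) holds in $Q_0$ for large $N$. We show that $m=1$.

Take a box $P\subset Q_0$ with sides $\ell_j\in\{2s+2,2s+3\}$. Let $S_1$ and $S_2$ be its two checkerboard colour classes, and let the other masks be empty. Put

$$\delta_p=n\,e_p(F(\mathbf S))-e_p(S_1)-e_p(S_2).$$

By (4), $\sum_p\delta_p\equiv0\pmod m$.

The rule is sliding and anonymous, so $\delta_p$ depends only on $(P-p)\cap[-s,s+1]^d$, and not on the colour of $p$. This set is a product of intervals, and $\delta_p=0$ if it is empty. As $p_j$ varies, the full interval $[-s,s+1]$ occurs $\ell_j-2s-1$ times, and each of its nonempty proper initial or final segments occurs once. Therefore $\sum_p\delta_p$ is affine in each $\ell_j$. The coefficient of $\ell_1\cdots\ell_d$ is the value $\delta$ of $\delta_p$ when all intervals are full. Taking a difference in each variable shows that $m$ divides $\delta$.

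At such a pixel $p$, the output is constant on $p+\{0,1\}^d$, so $e_p(F(\mathbf S))=0$ by (1). Each set $\{v\in\{0,1\}^d:v\ge u\}$ contains both colours, except when $u=(1,\dots,1)$. Hence (1) gives $e_p(S_1)+e_p(S_2)=-(-1)^d$. Thus $\delta=\pm1$ and $m=1$. □

## 6. Can an Unfair Rule Do Better?

The rule $F(\mathbf S)=S_1$ has radius 0 and preserves every invariant. For the two most common invariants, every local rule that preserves them has a similarly privileged segmentor.

**Theorem 3.** Let $F$ be any rule of radius $s$ on $\Omega_N$, with $N\ge102(s+1)$.

1. If $F$ preserves $\chi$, there is an index $j$ such that $\chi(F(\mathbf S))=\chi(S_j)$ for all ensembles.
2. If $F$ preserves the number of components, there is an index $j$ such that, for all ensembles, every pixel of $F(\mathbf S)$ lies within distance $s$ of $S_j$.

**Proof.** Put $\ell=17(s+1)$ and $r=(4s+4)^d$. Since $(17/12)^d\ge2$, we have $r\le R(\ell)$. In case 1, let $\psi=\chi$, $V=\{-r,\dots,r\}$ and $\omega=0$. In case 2, let $\psi$ count components, $V=\{0,\dots,r\}$ and $\omega=r$.

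Call $(\psi(S_i))_i$ the *vector* of an ensemble. Every $v\in V^n$ is the vector of an ensemble in any cube of side $\ell$, by (E2) or by using isolated pixels.

Let $\mathbf S$ and $\mathbf S'$ each lie in a cube of side $\ell$ and have the same vector $v\in V^n$. There is a third such cube at distance at least $2s+2$ from both. Indeed, at most $3\ell$ of the $N\ge6\ell$ first coordinates are excluded, and the rest form at most three intervals. Put an ensemble $\mathbf T$ with vector $\omega\mathbf 1-v$ in that cube. Splitting and preservation give

$$\psi(F(\mathbf S))+\psi(F(\mathbf T))=\omega=\psi(F(\mathbf S'))+\psi(F(\mathbf T)).$$

So $\psi(F(\mathbf S))=f(v)$ for a function $f$ satisfying $f(v)+f(\omega\mathbf 1-v)=\omega$. Using three separated cubes in the same way gives $f(u)+f(v)+f(\omega\mathbf 1-u-v)=\omega$ whenever $u,v,u+v\in V^n$. Hence $f$ is additive, and

$$\psi(F(\mathbf S))=\sum_iw_i\,\psi(S_i),\qquad w_i\in\mathbb Z,\qquad\sum_iw_i=1.\tag{7}$$

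The last equality follows from unanimity. Formula (7) covers every ensemble in a cube of side $2s+2$, since its vector lies in $V^n$.

1. Regard the difference between the two sides of (7) as a multilinear polynomial in the indicators of $p\in S_i$. By (1) and locality, each of its monomials involves only pixels in a cube of side $2s+2$. Suppose the polynomial is nonzero. Take a monomial of least degree with nonzero coefficient, and set exactly its variables to 1. This gives an ensemble in such a cube that violates (7), which is impossible. Therefore (7) holds for all ensembles.

Let $\alpha>\beta$ be the largest and smallest Euler numbers of masks in $\Omega_N$. Give segmentor $i$ a mask with Euler number $\alpha$ if $w_i\ge0$, and $\beta$ otherwise. Then make the opposite choice. The Euler numbers of the two outputs differ by $(\alpha-\beta)\sum_i|w_i|$, and this cannot exceed $\alpha-\beta$. Hence one weight is 1 and the others are 0.

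2. Each $w_i$ counts the components of an output, so it is nonnegative. Thus one weight $w_j$ is 1 and the others are 0. Suppose that $S_j$ misses the window at $p$. Replace all masks by their traces on this window, which does not change the decision at $p$. By (7), the new output is empty. □

In case 1, the output has the correct Euler number exactly when segmentor $j$ does, however many other segmentors there are and however good they are. In case 2, the vote cannot recover an object lying farther than $s$ from the mask of segmentor $j$.

## 7. Conclusions and Future Work

Global topological voting preserves every invariant. For $n\ge3$, its local version preserves no nonconstant invariant unless the radius is proportional to the side of the image. Replacing it by any other fair rule of sublinear radius gains exactly the admissible invariants, and for those a bounded radius is enough. For connectedness, holes and knots, the radius of the global rule in [1] is optimal among fair rules up to a constant factor.

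These are worst-case statements about topology, and they do not conflict with the average Jaccard gains reported in [1]. We have not optimized the constants. For a general non-admissible function of the Euler number, Theorem 2 gives a linear lower bound for infinitely many $N$, whereas Theorem 1 gives one for all $N$ in its setting. Natural next steps are to classify the preserved invariants of masks with several labels, and to describe the unfair rules that preserve a general invariant.
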